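# ON THE EFFICIENCY OF RANDOM SEARCH WITH PROPORTIONAL SELECTION

Claude

*Autonomous unpublished manuscript*

For a function that is computed exactly, one formula describes the efficiency of pure random search: $n$ independent trials with distribution $\mu$ all miss the set $\{f>a\}$ with probability $(1-\mu\{f>a\})^n$. For functions measured with random error, Ermakov and Zhiglyavskii [1] studied a method in which each point has offspring in proportion to its measured value. They considered its convergence for unspecified sample sizes and supported its efficiency by computations. Later work on this and related genetic algorithms gives convergence theorems [2]–[4] and bounds on the order of the running time [5]. That proportional selection should allocate trials optimally is an old heuristic thesis of Holland [6].

We prove a precise form of this thesis. For bounded measurements, rare mutations drawn from $\mu$, and a schedule that does not depend on the problem, we obtain an analogue of the formula above. When the generations are modeled by stratified sampling, this analogue is asymptotically optimal, including its constant, among all sequential methods that lose no more on problems whose maximum is easy to find. The optimality concerns sets $\{f>a\}$ of small measure on which the excess $f-a$ is small compared with the noise, but on average above an explicit resolution limit. It is understood in the worst case over the position of the set and over the problem outside it.

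Let $X$ be a compact metric space and $\mu$ a Borel probability measure on it. A *problem* is a measurable family of distributions $F(x,\cdot)$ of the measurements $\eta(x)$. Write
$$f(x)=\mathbf E\eta(x),\quad \sigma^2(x)=\operatorname{Var}\eta(x),\quad f^*=\sup f,\quad A(\varepsilon)=\{f\ge f^*-\varepsilon\}.$$
Throughout we suppose that

a) the measurements are independent given the points at which they are made, and $c\le\eta(x)\le1$, where $0<c<1$.

Up to a scale factor, which does not affect the algorithm, these are the conditions on the noise in [1].

A *method* chooses a fixed finite number of points $x_j$ sequentially, using earlier measurements and randomization, and then names a point $\hat x$. Its *loss*, or cumulative regret, is $\mathbf E\sum_j(f^*-f(x_j))$. We study the following method of [1].

**Algorithm 1.**

1. *Draw $N_0$ independent points from a distribution $P_0$, and put $s=0$.*
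2. *Make one measurement $\eta_i$ at each of the points $x_1^{(s)},\dots,x_{N_s}^{(s)}$, and put $p_i=\eta_i/\sum_j\eta_j$.*
3. *Obtain $N_{s+1}$ new points by modeling the distribution $\sum_ip_iQ_s(x_i^{(s)},\cdot)$.*
4. *Increase $s$ by one and return to step 2.*

We use transition probabilities of the form

b) $Q_s(y,B)=(1-u_s)1_B(y)+u_sR(y,B)$, where $R$ is a transition probability, $0\le u_s\le1/2$ and $N_s\le N_{s+1}\le2N_s$.

The principal case is $R(y,\cdot)\equiv\mu$, which we write as $R=\mu$.

Step 3 will be carried out in one of two ways. Each point drawn from $P_0$ or $R$ founds a *family*, to which all its later copies belong. Cut $[0,1)$ into consecutive intervals: one of length $(1-u_s)\sum p_i$ for each family present, the sum being over its members, and a last one of length $u_s$. Take independent variables $U_1,\dots,U_{N_{s+1}}$. If $U_j$ falls in the interval of a family, the $j$th new point is a copy of that family's point. Otherwise it is drawn independently from $\nu_s=\sum_ip_iR(x_i^{(s)},\cdot)$.

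In *independent modeling*, which is that of [1], each $U_j$ is uniform on $[0,1)$. In *stratified modeling* (see [7]), $U_j$ is uniform on the stratum $[(j-1)/N_{s+1},\,j/N_{s+1})$. Put
$$v(x)=\sigma^2(x)+f^2(x)\ \text{ in the first case},\qquad v(x)=\sigma^2(x)\ \text{ in the second}.$$
Unless one of them is named, our assertions apply to both.

Let $\hat x_s$ be a point chosen at random from generation $s$. Its distribution is the one studied in [1]. Let $M_s=\sum_{t<s}N_tu_t$. For $R=\mu$ and the schedule c) below, Theorem 1 bounds $\mathbf P\{f(\hat x_s)\le a\}$, apart from corrections stated there, by
$$\exp\Big\{-2aM_s\int\frac{(f(x)-a)_+}{v(x)}\,\mu(dx)\Big\}.$$
Theorem 3 is the optimality assertion. It shows that one run of the stratified algorithm, which is told nothing about the problem, does as well asymptotically as a method designed for the given level $a$, the given distribution of $f$ above $a$, and the given noise laws. Theorems 4–6 treat the mean loss, local mutations and a fixed budget.

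The conflict between loss on easy problems and accuracy on hard ones was studied for Hölder functions by Locatelli and Carpentier [8]. Hadiji [9] determined the trade-off up to a factor of order $\log^{3/2}n$, using a specially constructed algorithm. Limit laws for blind search with averaged measurements are given in [10], [11].

Our proofs are guided by two principles of Haldane [12]. A mutant with a small advantage survives with probability proportional to that advantage, and the loss of mean fitness equals the rate of harmful mutation. The main work is to establish the corresponding inequalities uniformly over all problems, when many families compete and the weights have a random denominator. No result of [1] is used.

Let $m_s$ be the empirical distribution of generation $s$, and write $m(g)=\int g\,dm$. Let $\mathcal F_s$ be the history up to the creation of generation $s$, not including its measurements, and let $\mathbf E_s=\mathbf E(\cdot\mid\mathcal F_s)$. Within one generation, $f_i$ and $g_i$ are the values of $f$ and $g$ at its $i$th point, and $\bar\eta$ is the average measurement. The letter $C$ denotes constants depending only on $c$ and, once it is fixed, on the schedule. By Taylor's formula,
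$$\log\mathbf Ee^{-z\eta(x)}\le-zf(x)+\tfrac12z^2\sigma^2(x)e^z,\qquad z\ge0.\tag{1}$$

We begin with four lemmas that require only a) and b).

**Lemma 1.** *Let $\eta_1,\dots,\eta_N$ be independent with values in $[c,1]$, and let $\bar f=\mathbf E\bar\eta$, $g_i\ge0$, $G=\sum g_i$. Then*
$$\mathbf E\exp\Big\{-\sum_i g_i\eta_i/\bar\eta\Big\}\le e^{CG(1+G)/N}\prod_i\mathbf Ee^{-g_i\eta_i/\bar f}.$$

PROOF. Put $S=\sum g_i\eta_i\in[0,G]$. By convexity,
$$1/\bar\eta\ge1/\bar f-(\bar\eta-\bar f)/\bar f^2.\tag{2}$$
Let $\tilde{\mathbf E}$ be expectation under the measure with density proportional to $e^{-S/\bar f}$. Under this measure the $\eta_i$ remain independent and their means do not increase. Hence the left side of the assertion is at most $\mathbf Ee^{-S/\bar f}\cdot\tilde{\mathbf E}e^{S\zeta}$, where $\zeta=(\bar\eta-\tilde{\mathbf E}\bar\eta)/\bar f^2$.

Since $e^y\le y+2\cosh y-1$, we have
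$$\tilde{\mathbf E}e^{S\zeta}\le\tilde{\mathbf E}(S\zeta)+2\tilde{\mathbf E}\cosh(G\zeta)-1.$$
By independence, the first term is at most $G/(4c^2N)$. By Hoeffding's lemma, $\tilde{\mathbf E}\cosh(G\zeta)\le e^y$ with $y=G^2/(8c^4N)$. It remains to use $2e^y-1\le e^{2y}$. ∎

Given $\mathcal F_s$ and the measurements, the new points are independent, and the average of their distributions is the mixture in step 3. Therefore, for $0\le g\le1$ and $Y_s=N_sm_s(g)$,
$$\mathbf E(e^{-Y_{s+1}}\mid\mathcal F_s,\eta)\le\exp\Big\{-(1-u_s)\sum_i(1-e^{-g_i})\frac{\eta_i}{\bar\eta}-N_su_s\nu_s(1-e^{-g})\Big\}.\tag{3}$$
Dropping the last term and applying Lemma 1 and (1), we obtain
$$\log\mathbf E_se^{-Y_{s+1}}\le-(1-u_s)\sum_i\frac{g_if_i}{m_s(f)}+C\sum_ig_i^2+\frac{CY_s(1+Y_s)}{N_s}.\tag{4}$$

**Lemma 2.** *Let $w_t=m_t\{f\le a\}$. For $r\le s$ and $z>0$,*
$$\mathbf P\{f(\hat x_s)\le a\}\le\mathbf P\Big\{\min_{r\le t\le s}w_t>z\Big\}+z+\sum_{r\le t<s}\Big(u_t+\frac C{N_t}\Big).$$

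PROOF. By (2), $\mathbf E_t(\eta_i/\bar\eta)\ge f_i/m_t(f)-C/N_t$. Also $m_t(f1_{\{f>a\}})\ge m_t(f)(1-w_t)$. Hence $\mathbf E_tw_{t+1}\le w_t+u_t+C/N_t$. Apply this from the first time $t\ge r$ at which $w_t\le z$, and note that the left side of the assertion is $\mathbf Ew_s$. ∎

The next lemma shows that a level, once reached, is retained.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $a\ge0$, $h=(f-a)_+$, $r<s$, $K\ge1$ and*
$$K_1=C_0K\exp\Big\{C_0\sum_{r\le t<s}(u_t+1/N_t)\Big\}.$$
*If $N_rm_r(h)\ge K_1$, then with conditional probability at least $1-1/K$ given $\mathcal F_r$,*
$$\sum_{r\le t<s}m_t((a-f)_+)\le4\log N_s,$$
*and, in the case $N_r=N_s$, also*
$$\min_{r\le t\le s}m_t(h)\ge\frac{m_r(h)}{K_1},\qquad\sum_{r\le t<s}w_t\le\frac{10K_1}{m_r(h)}.\tag{5}$$

PROOF. Put $H_t=N_tm_t(h)$ and $\rho_t=m_t((a-f)_+)+\frac12w_tm_t(h)\le3/2$. Let $\Sigma_t$ be the variance of $h$ under $m_t$. Then $\Sigma_t\ge w_tm_t(h)^2$. Since $f=a+h-(a-f)_+$ and $m_t(f)\le1$,
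$$m_t(fh)/m_t(f)\ge m_t(h)+\Sigma_t+m_t(h)\,m_t((a-f)_+).$$
Apply (4) to $g=\lambda h$, where $0\le\lambda\le\lambda_0$ and $\lambda_0$ is a small constant. With $Y=\lambda H_t$ we have $\sum g_i^2=\lambda^2N_t\Sigma_t+Y^2/N_t$. Half of the term $\Sigma_t$ in the last display absorbs the first summand, so
$$\mathbf E_te^{-\lambda H_{t+1}}\le\exp\{-(1-u_t)(1+\rho_t)Y+CY(1+Y)/N_t\}.$$
Here $Y/N_t\le\lambda_0$ and $N_t\ge C_0$. For small $\lambda_0$ and large $C_0$, the second term in the exponent is therefore at most $Y/4$. The right side is then at most
$$e^{-(1-u_t)(1+\rho_t)Y}+Ce^{-Y/8}/N_t.$$

Let $V(H)=\int_0^{\lambda_0}e^{-\lambda H}d\lambda=(1-e^{-\lambda_0H})/H$. The function $HV(H)$ increases, while $\sqrt H\,V(H)$ decreases for $\lambda_0H\ge2$. Integrating over $\lambda$, we find that on $\{\lambda_0H_t\ge2\}$
$$\mathbf E_tV(H_{t+1})\le V(H_t)(1+\rho_t)^{-1/2}e^{C_0(u_t+1/N_t)}.$$

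Put $\Pi_t=\prod_{r\le j<t}(1+\rho_j)^{1/2}$, and stop at the first time when $\lambda_0H_t<2$, or at $s$. By the maximal inequality for nonnegative supermartingales, with conditional probability at least $1-1/K$,
$$V(H_t)\Pi_t\le K_1/(C_0H_r)$$
up to and including the stopping time. The right side is at most $1/C_0$, which is less than $V(2/\lambda_0)$ for large $C_0$. On this event, then, $\lambda_0H_t\ge2$ and $V(H_t)\ge1/(2H_t)$ throughout, so that
$$1\le\Pi_t\le K_1H_t/H_r\le N_t,\qquad r\le t\le s.$$
Since $\log\Pi_s\ge\frac14\sum\rho_t$, this gives the first assertion and the first part of (5). For constant $N_t$ we also have
$$\frac1{\Pi_t}-\frac1{\Pi_{t+1}}\ge\frac{\rho_t}{5\Pi_t}\ge\frac{w_tm_r(h)}{10K_1}.$$
Summing over $t$ gives the second part. ∎

We now estimate the probability of reaching a level. The exact constant comes from this lemma.

**Lemma 4.** *For each $\kappa\in(0,1/2)$ there are $g_\kappa\in(0,1)$ and $C_\kappa\ge1$, depending only on $\kappa$ and $c$, with the following property. Let $r<r'\le s$, $c/2\le a\le1$, $1/N_r\le\delta\le1$ and $u=\max_{r\le t<s}u_t$. Let a measurable function $g:X\to[0,g_\kappa]$ satisfy*
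$$(v(x)+\kappa)\,g(x)\le2a\,[(1-u)f(x)-a-C_\kappa\delta]_+.\tag{6}$$
*Put $\iota_t=\mu(g)$ if $R=\mu$, and $\iota_t=c\,m_t(Rg)$ otherwise. Let $\tau$ be the first $t\ge r$ with $m_t((f-a)_+)\ge\delta$. Then for every $b\ge0$,*
$$\mathbf P\Big\{\tau>s,\ \sum_{r\le t<r'}\lfloor N_tu_t\rfloor\iota_t\ge b\Big\}\le\exp\{C_\kappa N_s\delta(1+\delta)^{r'-s}-(1-\kappa)b\}.\tag{7}$$

PROOF. Take $\omega\in(0,\kappa/2)$, small in terms of $\kappa$ and $c$, and set
$$D=\lceil2/c\rceil+1,\qquad k_*=2+\frac{8D}{c\omega},\qquad g_\kappa=\frac{\omega}{2Dk_*}.$$
For independent modeling let $\psi(k)=k$. For stratified modeling let $\psi(0)=0$ and $\psi'(k)=1-\omega+\omega\min(k/k_*,1)$. The slight convexity of this function will compensate for the rounding of small families.

Put $\Psi_t=\sum_jg(y_j)\psi(k_j)$, where $y_j$ and $k_j$ are the point and size of the $j$th family in generation $t$. We shall show that on $\{\tau>t\}$
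$$\mathbf E_te^{-\Psi_{t+1}}\le\exp\{-(1+\delta)\Psi_t-(1-\kappa)\lfloor N_tu_t\rfloor\iota_t\}.\tag{8}$$

For a member $i$ of family $j$, put $\hat g_i=g_i\psi'(k_j)$. Then $g_i/2\le\hat g_i\le g_i$, and $\sum\hat g_i\ge\Psi_t$ by convexity. Put $\tilde g_i=1-e^{-g_i}$ for independent modeling and $\tilde g_i=\hat g_i$ for stratified modeling. We first prove that
$$\begin{aligned}\log\mathbf E(e^{-\Psi_{t+1}}\mid\mathcal F_t,\eta)\le{}&-\Psi_t+\sum_i\hat g_i(1+2\omega g_i)\\&-(1-u)\sum_i\tilde g_i\frac{\eta_i}{\bar\eta}-(1-\kappa)\lfloor N_tu_t\rfloor\iota_t.\end{aligned}\tag{9}$$
For independent modeling this follows from (3), because $\nu_t(g)\ge\iota_t$.

Consider stratified modeling, with $\mathcal F_t$ and the measurements fixed. At least $\lfloor N_tu_t\rfloor$ strata lie wholly in the last interval. Each of them independently contributes the factor $\nu_t(e^{-\psi(1)g})\le e^{-(1-\kappa)\iota_t}$. Any other new family may be ignored, since its contribution to $\Psi_{t+1}$ is nonnegative.

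The new size of family $j$ is $W_j+e_j$, where $W_j$ is $N_{t+1}$ times the length of its interval. Here $ck_j/2\le W_j\le2k_j/c$, $\mathbf Ee_j=0$ and $|e_j|\le2$. No stratum meets two intervals whose indices differ by $D$ or more. Hence the $e_j$ in one residue class modulo $D$ are independent. For
$$Z_j=\exp\{-g(y_j)[\psi(W_j+e_j)-\psi(W_j)]\},$$
Hölder's inequality now gives $\mathbf E\prod Z_j\le\prod(\mathbf EZ_j^D)^{1/D}$.

We bound these factors using $0\le\psi'\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$. If $W_j\le k_*-2$, then $\psi$ is quadratic on the range concerned, and
$$\mathbf EZ_j^D\le1-Dg(y_j)\frac{\omega}{2k_*}\mathbf Ee_j^2+D^2g(y_j)^2\,\mathbf Ee_j^2\le1.$$
If $W_j>k_*-2$, then $k_j\ge4D/\omega$. Jensen's inequality gives $\mathbf EZ_j^D\le1+4D^2g(y_j)^2$, and so $(\mathbf EZ_j^D)^{1/D}\le\exp\{\omega k_jg(y_j)^2\}$. Thus $\mathbf E\prod Z_j\le\exp\{2\omega\sum\hat g_ig_i\}$.

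Finally, $\psi(W_j)\ge\psi(k_j)+\psi'(k_j)(W_j-k_j)$ and $W_j\ge(1-u)\sum\eta_i/\bar\eta$, the sum being over the family. This proves (9).

Next we average over the measurements. By (6), $g\le2(f-a)_+/\kappa$. On $\{\tau>t\}$ we therefore have
$$m_t(f)\le a+\delta,\qquad\Psi_t\le\sum_ig_i\le2N_t\delta/\kappa.\tag{10}$$
Apply Lemma 1 with weights $(1-u)\tilde g_i$, replace $m_t(f)$ by the larger number $a+\delta$, and use (1). For independent modeling, use also $\tilde g_i\ge g_i-g_i^2/2$ and the inequality $f_i/a\le f_i^2/a^2$, valid when $g_i>0$. The two sums in (9) are then replaced by at most
$$\sum_i\hat g_i\Big[1-\frac{(1-u)f_i}{a}+\frac{g_i\,(v(x_i)+C\omega)}{2a^2}+\frac{C\delta}{\kappa}\Big].$$
Choose $\omega$ with $C\omega\le\kappa$, and take $C_\kappa$ large. By (6), each bracket with $g_i>0$ is at most $-\delta$. This proves (8).

The hypotheses also hold for $\lambda g$ when $0\le\lambda\le1$. Put $\lambda_t=\min\{1,(1+\delta)^{r'-t}\}$. By (8),
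$$1_{\{\tau>t\}}\exp\Big\{-\lambda_t\Psi_t+(1-\kappa)\sum_{r\le j<\min(t,r')}\lfloor N_ju_j\rfloor\iota_j\Big\},\qquad r\le t\le s,$$
is a supermartingale with initial value at most $1$. Taking $t=s$ and using (10), we obtain (7). ∎

We now fix the schedule:

c) for some $\gamma>1$ and all large $s$, $u_s=s^{-1}\log s$ and $N_s=\lceil s^\gamma(\log s)^{-\gamma-1}\rceil$.

Let $n_s=\sum_{t<s}N_t$ be the number of measurements in the first $s$ generations, and let $L_s$ be their loss. Then
$$n_s\sim\frac{u_s^{-\gamma-1}}{\gamma+1},\qquad M_s\sim\frac{u_s^{-\gamma}}{\gamma}\asymp n_s^{\gamma/(\gamma+1)}.$$
Put
$$\delta_s=s^{-1}\log^5s,\qquad\delta_s'=s^{-1}\log^4s,\qquad\ell_s=\lceil s/\log^2s\rceil,\qquad\gamma_0=(\gamma-1)/3.$$
Choose $\beta\in(0,1/4)$ so small that, for large $r$, the exponential in Lemma 3 taken over $r\le t<(1+2\beta)r$ is at most $r^{(\gamma-1)/2}$.

Let $r$ be large, $\delta\ge u_r$, and let $\tau$ be a stopping time. On the event that $r\le\tau\le(1+2\beta)r$ and $m_\tau((f-a)_+)\ge\delta$, Lemma 3 with $K=r^{\gamma_0}\delta/u_r$ gives
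$$\mathbf P\Big\{\sum_{\tau\le t<(1+2\beta)r}m_t((a-f)_+)>C\log r\ \Big|\ \mathcal F_\tau\Big\}\le\frac{u_r}{\delta\,r^{\gamma_0}}.\tag{11}$$
The lemma applies because $N_ru_r\ge r^{\gamma-1}(\log r)^{-\gamma}$. For $a<0$ the inequality is trivial.

**Lemma 5.** *Let* a)–c) *hold and fix $\kappa\in(0,1)$. Uniformly over problems and levels $a$,*
$$\mathbf P\{f(\hat x_s)\le a-\delta_s/2\}\le\mathbf P\{m_t((f-a)_+)<\delta_s'\ \text{ for all }\ \kappa s\le t\le s-\ell_s\}+o(1).$$

PROOF. Put $a_j=a-2j\delta_s'$. Let $\tau_0$ be the first $t\ge\kappa s$ with $m_t((f-a_0)_+)\ge\delta_s'$. Let $\tau_{j+1}$ be the first $t\ge(1+\beta)\tau_j$ with $m_t((f-a_{j+1})_+)\ge\delta_s'$.

Suppose $\tau_j\le s$. Condition on its value and apply (11) with $r=\tau_j$. With probability $1-o(1)$, the sum of $m_t((a_j-f)_+)$ over $\tau_j\le t<(1+2\beta)\tau_j$ is at most $C\log s$. At some time in the second half of this interval we then have $m_t(f)\ge a_j-\delta_s'$. Hence $\tau_{j+1}<(1+2\beta)\tau_j$.

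A bounded number of these intervals thus cover $[\tau_0,s]$. On $\{\tau_0\le s-\ell_s\}$, outside an event of probability $o(1)$, it follows that
$$\sum_{s-\ell_s\le t\le s}m_t((a-\delta_s/4-f)_+)=O(\log s).$$
For one of these $t$ we have $m_t\{f\le a-\delta_s/2\}=O(\log^{-2}s)$. The sum of $u_t+C/N_t$ over the same interval tends to zero, so Lemma 2 completes the proof. ∎

Denote by $\mathcal E(q,a)$ the class of problems satisfying a) for which $f^*=a$ and $\mu\{f=a\}\ge q$. These are the problems whose maximum is easy to find.

**Theorem 1.** *Let* a)–c) *hold with $R=\mu$.*

(i) *For each $\kappa\in(0,1/2)$ there is an $\varepsilon_\kappa>0$ such that, uniformly over problems and levels $a\in[c,1]$,*
$$\mathbf P\{f(\hat x_s)\le a\}\le\exp\Big\{-2(1-\kappa)^2aM_s\int\frac{\min\{(f-a-\delta_s)_+,\varepsilon_\kappa\}}{v+\kappa}\,d\mu\Big\}+o(1).$$

(ii) *For each $q\in(0,1)$, uniformly over $a$ and over $\mathcal E(q,a)$,*
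$$L_s\le(1-q+o(1))\,aM_s.$$

PROOF. (i) We may assume $a+\delta_s\le1$, since otherwise the integral vanishes. Put $\varepsilon_\kappa=\kappa g_\kappa/2$ and
$$g=\frac{2a\min\{(f-a-\delta_s)_+,\varepsilon_\kappa\}}{v+\kappa}.$$
Apply Lemma 4 at the level $a+\delta_s/2$, with $\delta=\delta_s'$, $r=\lceil\kappa s\rceil$, $r'=s-2\ell_s$ and final time $s-\ell_s$. Condition (6) holds for large $s$ because $u_r+C_\kappa\delta_s'=o(\delta_s)$.

The first term in the exponent of (7) tends to zero, since $\delta_s'\ell_s\ge\log^2s$. Moreover,
$$\sum_{r\le t<r'}\lfloor N_tu_t\rfloor\sim(1-\kappa^\gamma)M_s,$$
and $1-\kappa^\gamma>1-\kappa$. Lemma 5 at the same level now gives (i).

(ii) Let $Z_t$ be the number of points of generation $t$ at which $f=a$, and let $\hat p$ be their total weight. Put $y_t=(1+Z_t)/N_t$ and $\chi_t=a/m_t(f)\in[1,1/c]$.

Given the measurements, $Z_{t+1}$ is a sum of independent indicators. Its mean is $N_{t+1}P$, where $P\ge(1-u_t)\hat p+u_tq$. Hence the conditional mean of $1/(1+Z_{t+1})=\int_0^1z^{Z_{t+1}}dz$ is at most $1/(N_{t+1}P)$. By Jensen's inequality, $\mathbf E_t\log y_{t+1}\ge\mathbf E_t\log P$.

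If $Z_t\ge1$, the logarithm of the average of the $Z_t$ measurements at maximum points has mean at least $\log a-C/Z_t$. Also $\mathbf E_t\log\bar\eta\le\log m_t(f)$. Therefore $\exp\mathbf E_t\log\hat p\ge\chi_t(Z_t-C)/N_t$. The function $z\mapsto\log((1-u_t)e^z+u_tq)$ is convex and increasing, so for large $t$
$$\mathbf E_t\log y_{t+1}\ge\log\big((1-u_t)\chi_ty_t+u_tq_t\big),\qquad q_t=q-\frac C{N_tu_t}\to q.$$
This holds for $Z_t=0$ as well, since $P\ge u_tq$.

Put $\alpha_t=u_tq_t/(1-u_t+u_tq_t)$ and $b_t=\mathbf E\log y_t$, so that $-\log N_t\le b_t\le1/N_t$. Concavity of the logarithm yields
$$(1-\alpha_t)\mathbf E\log\chi_t\le(1-q+o(1))u_t+b_{t+1}-(1-\alpha_t)b_t.$$
Multiply by $N_t$ and sum from a large fixed $t_0$ to $s-1$. An interior term $b_t$ receives the coefficient $N_{t-1}-(1-\alpha_t)N_t$. This lies in $[0,\alpha_tN_t]$, because $\alpha_t\sim qt^{-1}\log t$ and $N_t-N_{t-1}=O(N_t/t)$. The terms containing $b_t$ therefore total at most $O(\log^2s)=o(M_s)$. Since $a-m_t(f)\le a\log\chi_t$, assertion (ii) follows. ∎

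We turn to arbitrary methods. The next lemma is a form of the usual change-of-measure argument (see [13]). Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathsf h(z)=-z\log z-(1-z)\log(1-z)$.

**Lemma 6.** *Let $F^0$ and $F^1$ be problems, and let $S$ be a jointly measurable random set with $\mathbf P\{x\in S\}=\pi(x)\le\pi_0\le1/2$. Let $F^S$ equal $F^1$ on $S$ and $F^0$ elsewhere. For any method there is a realization of $S$ such that, in the problem $F^S$,*
$$\mathbf P\{\hat x\notin S\}\ge\exp\Big\{-\frac{\mathcal K+\mathsf h(\pi_0)}{1-\pi_0}\Big\},\qquad\mathcal K=\mathbf E^0\sum_j\pi(x_j)\,\mathrm{KL}\big(F^0(x_j,\cdot)\,\|\,F^1(x_j,\cdot)\big),$$
*where $\mathbf E^0$ is expectation in the problem $F^0$.*

PROOF. Consider two joint distributions of $S$ and the course of the search. Under $\mathbf P^0$ the measurements follow $F^0$, independently of $S$. Under $\mathbf P^1$ they follow $F^S$. By the chain rule, $\mathrm{KL}(\mathbf P^0\|\mathbf P^1)=\mathcal K$.

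The event $B=\{\hat x\notin S\}$ has $\mathbf P^0(B)\ge1-\pi_0$. Passing to its indicator does not increase the divergence, so
$$\mathcal K\ge-\mathsf h(\pi_0)-(1-\pi_0)\log\mathbf P^1(B).$$
Finally, $\mathbf P^1(B)$ is the average over $S$ of the probabilities in the assertion. ∎

Call two problems *equivalent above $a$* if the images of $\mu$, restricted to $\{f>a\}$, under the map $x\mapsto F(x,\cdot)$ are the same for both. Such problems have the same supply of points better than $a$, with the same noise laws.

**Theorem 2.** *Let $\mu$ have no atoms, and let $q\in(0,1)$ and $a\in[c,1]$. Take a problem satisfying* a) *for which $p=\mu\{f>a\}$ obeys $0<\sqrt p<\min\{1/2,1-q\}$. Suppose that for each $x$ with $f(x)>a$ the equation $\mathbf Ee^{-\theta(\eta(x)-a)}=1$ has a root $\theta(x)>0$, and that $J=\int_{\{f>a\}}\theta\,d\mu<\infty$.*

*If a method has loss at most $L$ on every problem in $\mathcal E(q,a)$, then on some problem satisfying* a) *and equivalent above $a$ to the given one,*
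$$\mathbf P\{f(\hat x)\le a\}\ge\exp\Big\{-\frac1{1-\sqrt p}\Big(\frac{LJ}{1-q-\sqrt p}+\mathsf h(\sqrt p)\Big)\Big\}.$$

PROOF. We hide each good point among points that carry its conjugate distribution, a construction familiar from Wald's sequential analysis. For $f(y)>a$ put
$$F^-(y,d\eta)=e^{-\theta(y)(\eta-a)}F(y,d\eta),$$
and let $f^-(y)$ be the mean of this distribution. Then
$$\mathrm{KL}\big(F^-(y,\cdot)\,\|\,F(y,\cdot)\big)=\theta(y)\,(a-f^-(y)).\tag{12}$$
In particular, $f^-(y)<a$.

Put $J'=J/(1-q-\sqrt p)$ and $\pi(y)=\min\{\sqrt p,\,J'/\theta(y)\}$. Give the set $\{f>a\}\times[0,1)$ the measure $\pi(y)^{-1}\mu(dy)\,dz$. Its mass is at most $\sqrt p+J/J'=1-q$. Adjoin an interval carrying the remaining mass. By the isomorphism theorem for atomless standard probability spaces ([14], Theorem 17.41), the resulting space may be identified with $(X,\mu)$.

At the point $(y,z)$, let $F^0=F^-(y,\cdot)$ and $F^1=F(y,\cdot)$. On the adjoined interval, let the measurement equal $a$ in both problems. Then $F^0\in\mathcal E(q,a)$. For $U$ uniform on $[0,1)$, put
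$$S=\{(y,z):(z-U)\bmod1<\pi(y)\}.$$
For every $U$, the problem $F^S$ is equivalent above $a$ to the given one, and its mean exceeds $a$ exactly on $S$. Since $\pi\theta\le J'$, formula (12) gives $\mathcal K\le J'L$. Apply Lemma 6 with $\pi_0=\sqrt p$. ∎

The bounds of Theorems 1 and 2 meet, which gives the main result.

**Theorem 3.** *Let $\mu$ have no atoms, and fix $q\in(0,1)$ and $\sigma_0>0$. Let* a)–c) *hold with $R=\mu$. For each $s$, take a problem and a level $a\in[c,1]$ such that $\sigma(x)\ge\sigma_0$ on $\{f>a\}$ and, as $s\to\infty$,*
$$0<\mu\{f>a\}\to0,\qquad f^*-a\to0,\qquad\delta_s\,\mu\{f>a\}=o\Big(\int(f-a)_+\,d\mu\Big).$$
*Put*
$$\Phi_s=\exp\Big\{-2aM_s\int_{\{f>a\}}\frac{f-a}{\sigma^2}\,d\mu\Big\}.$$

(i) *Algorithm* 1 *with stratified modeling has loss at most $(1-q+o(1))aM_s$ on $\mathcal E(q,a)$. On every problem equivalent above $a$ to the given one, it satisfies $\mathbf P\{f(\hat x_s)\le a\}\le\Phi_s+o(1)$.*

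(ii) *Every sequence of methods with loss at most $(1-q+o(1))aM_s$ on $\mathcal E(q,a)$ satisfies $\mathbf P\{f(\hat x)\le a\}\ge\Phi_s-o(1)$ on some such equivalent problem. The methods may depend on $a$, $q$ and the given problem, and may use any number of measurements.*

PROOF. Both the hypotheses and $\Phi_s$ are unchanged under equivalence. In Theorem 1(i), the truncation at $\varepsilon_\kappa$ is inactive for large $s$. The shift by $\delta_s$ changes the integral by a factor $1-o(1)$, and $\sigma^2+\kappa\le\sigma^2(1+\kappa/\sigma_0^2)$ on $\{f>a\}$. Note also that $e^{-\lambda y}-e^{-y}\to0$ as $\lambda\to1$, uniformly in $y\ge0$. Letting $s\to\infty$ and then $\kappa\to0$ gives the probability bound in (i). The loss bound is Theorem 1(ii).

For (ii), the expansion
$$\log\mathbf Ee^{-\theta(\eta(x)-a)}=-\theta(f(x)-a)+\tfrac12\theta^2\sigma^2(x)+O(\theta^3)$$
holds uniformly by a). For large $s$, the positive root therefore exists and equals $(2+o(1))(f(x)-a)/\sigma^2(x)$, uniformly on $\{f>a\}$. Substitute this in Theorem 2. ∎

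**Corollary 1.** *Let* a)–c) *hold with $R=\mu$. For a fixed problem, suppose that $\mu(A(\varepsilon))\sim b\varepsilon^\alpha$ as $\varepsilon\to0$, with $b>0$, and that $v(x)\to v_0>0$ as $f(x)\to f^*$. If $\gamma<1+\alpha$, then for every $y>0$,*
$$\limsup_{s\to\infty}\mathbf P\big\{M_s^{1/(1+\alpha)}(f^*-f(\hat x_s))\ge y\big\}\le\exp\Big\{-\frac{2f^*b\,y^{1+\alpha}}{(1+\alpha)v_0}\Big\}.$$

This is Theorem 1(i) with $a=f^*-yM_s^{-1/(1+\alpha)}$, since $\delta_s=o(M_s^{-1/(1+\alpha)})$. Without noise, pure random search has a Weibull limit law with exponent $\alpha$ [2]. Here the bound is a Weibull law with exponent $\alpha+1$.

The next theorem bounds the loss on an arbitrary problem.

**Theorem 4.** *Let* a)–c) *hold with $R=\mu$, and put $I(\varepsilon)=\int(f-f^*+\varepsilon)_+\,d\mu$. If $M_sI(\varepsilon)\ge1$, then $L_s\le C(M_s+n_s\varepsilon)$ for all $s$ exceeding a constant.*

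PROOF. For large $r\le s$, let $\Delta_r$ be the average of $f^*-m_t(f)$ over the interval $(1+\beta)r\le t<(1+2\beta)r$. Put $c_1=\min\{g_{1/4},c/2\}$ and $\ell=\lfloor\beta r/2\rfloor$. For $C_1u_r\le y\le f^*-c$, apply Lemma 4 with
$$\kappa=\tfrac14,\qquad a=f^*-y,\qquad\delta=\frac y{4C_{1/4}},\qquad g=c_1(f-f^*+y/2)_+,$$
with $r'=r+\ell$, and with final time $r+2\ell$. If the constant $C_1$ is large, then $\delta\ge u_r$, condition (6) holds, and the first term in the exponent of (7) is at most $1$. Combining (7) with (11), we obtain
$$\mathbf P\{\Delta_r>y+Cu_r\}\le\exp\{1-M_rI(y/2)/C\}+Cr^{-\gamma_0}u_r/y.$$
For $y>f^*-c$ this probability is zero.

The function $I$ is convex and $I(0)=0$, so $I(y/2)\ge y/(2\varepsilon M_s)$ for $y\ge2\varepsilon$. Integration over $y$ gives $\mathbf E\Delta_r\le C(u_r+\varepsilon M_s/M_r)$. Since $rN_r\asymp M_r/u_r$, the loss on the interval is at most $C(M_r+\varepsilon M_s/u_r)$.

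All but a bounded number of the first $s$ generations are covered by such intervals with $r$ increasing geometrically. Sum over them and use $M_s/u_s\asymp n_s$. ∎

**Corollary 2.** *Under the conditions of Theorem* 4, *let $X=[0,1]^d$, let $\mu$ be Lebesgue measure, and suppose that $f^*-f(x)\le b|x-x^*|^\alpha$ for some $x^*\in X$ and $b,\alpha>0$. With $n=n_s$ and $\vartheta=\gamma/(\gamma+1)$,*
$$L_s=O\big(n^\vartheta+n^{1-\vartheta\alpha/(\alpha+d)}\big).$$

Indeed, $I(\varepsilon)\ge\mathrm{const}\cdot\varepsilon^{1+d/\alpha}$ for small $\varepsilon$. For $\gamma=1+d/\alpha$ the bound is $O(n^{(\alpha+d)/(2\alpha+d)})$, the minimax order for this class (see [9], [15]). For $d=1$ and each $\vartheta\in(1/2,1)$, it is the admissible rate of [9] without the logarithmic factor. Independent modeling suffices for both conclusions.

A kernel $R$ that uses the geometry of $X$ can give much greater accuracy.

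**Theorem 5.** *Let* a)–c) *hold with arbitrary $R$. Let $\varepsilon\in[\delta_s,1]$ and $p>0$ depend on $s$ in such a way that $M_sp\varepsilon\ge\log^3s$ and*
$$R(x,A(y))\ge p\quad\text{for all }y\in[\varepsilon,1]\text{ and }x\in A(8y).$$
*Then $\mathbf P\{f^*-f(\hat x_s)\ge5\varepsilon\}\to0$.*

PROOF. Put $y_k=2^{-k}$ and choose $k_0\le2\log s$ with $\varepsilon\le y_{k_0}<2\varepsilon$. Let $r=\lceil s/2\rceil$ and $t_k=r+k\lfloor\beta r/\log s\rfloor$. Let $B_k$ be the event that $m_t((f-f^*+2y_k)_+)\ge\delta_s'$ for some $t\in[r,t_k]$. The event $B_0$ is certain for large $s$.

Suppose $B_k$ occurs, where $k<k_0$. By (11), outside an event of probability at most $r^{-\gamma_0}$,
$$\sum_{t_k\le t<t_{k+1}}m_t((f^*-2y_k-f)_+)\le C\log s.$$
A generation with $m_t(A(4y_k))<1/2$ contributes at least $y_k\ge\delta_s$ to this sum. There are thus only $O(s/\log^4s)$ such generations. In all the others, $\int R(x,A(y_{k+1}))\,m_t(dx)\ge p/2$.

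Put $a=f^*-2y_{k+1}$. If $a<c/2$, the event $B_{k+1}$ is certain. Otherwise apply Lemma 4 on $[t_k,t_{k+1}]$ with $r'=t_{k+1}-\ell_s$, $\kappa=1/4$, $\delta=\delta_s'$ and $g=c_1y_{k+1}1_{A(y_{k+1})}$, where $c_1$ is as in the preceding proof. On the event just described, the sum in (7) is at least a constant multiple of $M_sp\varepsilon/\log s\ge\log^2s$.

Hence $\mathbf P(B_k\setminus B_{k+1})=O(s^{-\gamma_0})$, and $\mathbf P(B_{k_0})\to1$. Lemma 5 at the level $f^*-2y_{k_0}$ finishes the proof. ∎

**Corollary 3.** *Let* a)–c) *hold, let $X=[0,1]^d$, and suppose that*
$$b_1|x-x^*|^\alpha\le f^*-f(x)\le b_2|x-x^*|^\alpha$$
*for some $x^*\in X$ and $b_1,b_2,\alpha>0$. Let $R(x,\cdot)$ choose $j\ge0$ with probability $1/((j+1)(j+2))$ and then a uniform point of $\{z\in X:\|z-x\|_\infty\le2^{-j}\}$. Then, with probability tending to one,*
$$f^*-f(\hat x_s)\le5\delta_s=O\big(n_s^{-1/(\gamma+1)}\log^4n_s\big).$$

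PROOF. For $x\in A(8y)$, one of these cubes has side of order $y^{1/\alpha}$ and contains $A(y)$. The set $A(y)$ fills a fraction of it that is bounded below. Theorem 5 therefore applies with $\varepsilon=\delta_s$ and $p=\mathrm{const}/\log^2s$. ∎

The exponent depends on neither $d$ nor $\alpha$. As $\gamma\downarrow1$ it approaches $1/2$, the best possible exponent for smooth strongly concave functions [16].

Finally, suppose that the loss is of no concern and only the number of measurements is limited. For $K$ alternatives with measurements in $[0,1]$, Hassidim, Kupfer and Singer [17] constructed an elimination method that reaches accuracy $\varepsilon$ with failure probability $e^{-y}$ using asymptotically $Ky/(2\varepsilon^2)$ measurements. Infinitely many alternatives, with $y\to\infty$, are treated in [18]. We show that for fixed $y$ two runs of Algorithm 1 attain the constant of [17]. The second run starts from the points visited by the first; a similar use of past points appears in [9].

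Put $a_0=(1+c)/2$ and $d_0=(1-c)/2$. Fix $y>0$, let $\varepsilon,p\to0$, and put $n=2d_0^2y/(p\varepsilon^2)$. The first run uses stratified modeling, $R=\mu$, the constant parameters $u=\varepsilon/(2a_0)$ and $N=\lceil p^{-3/4}/\varepsilon\rceil$, and $T=\lfloor n/N\rfloor$ steps. The second run starts from $P_0'=(T+1)^{-1}\sum_{t\le T}m_t$ and uses $u=0$, $N'=\lceil p^{-1/2}/\varepsilon\rceil$ and $T'=\lceil p^{-1/3}/\varepsilon\rceil$ steps. Let $\hat x$ be a random point of its last generation. In all, $(1+o(1))n$ measurements are made.

**Theorem 6.** *Uniformly over problems satisfying* a) *and numbers $b$ with $\mu\{f\ge b\}\ge p$, this procedure satisfies*
$$\mathbf P\{f(\hat x)\le b-\varepsilon\}\le e^{-y}+o(1).$$
*If $\mu$ has no atoms, then for every method with $(1+o(1))n$ measurements the supremum of this probability is at least $e^{-y}-o(1)$.*

PROOF. We may assume $a=b-\varepsilon\ge c$. Fix $\kappa'\in(0,1)$ and put
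$$g=(1-\kappa')a_0d_0^{-2}\varepsilon\,1_{\{f\ge b\}},\qquad\delta=\kappa\varepsilon/C_\kappa.$$
To check (6), replace $v$ by its upper bound $d_0^2-(f-a_0)^2$. At $f=b$, the two sides divided by $\varepsilon$ are then, up to $O(\kappa+\varepsilon)$,
$$(1-\kappa')a_0\Big(1-\frac{(a-a_0)^2}{d_0^2}\Big)\quad\text{and}\quad a_0\Big(1-\frac{(a-a_0)^2}{a_0^2}\Big).$$
The second expression is at least $c$, and $d_0<a_0$. So (6) holds at $f=b$ when $\kappa$ and $\varepsilon$ are small in terms of $\kappa'$. It also holds for larger $f$, since the left side has slope $O(\varepsilon)$ and the right side has slope at least $c$.

Apply Lemma 4 with $r=0$, $r'=T-2\lceil\kappa T\rceil$ and final time $T-\lceil\kappa T\rceil$. We have $N\delta\asymp p^{-3/4}$, $T\delta\asymp p^{-1/4}$ and $nu\,\mu(g)\ge(1-\kappa')y$. Hence
$$\mathbf P\{\tau>T-\lceil\kappa T\rceil\}\le\exp\{-(1-\kappa)(1-2\kappa)(1-\kappa')y\}+o(1).$$

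Consider the complementary event, and put $h=(f-a)_+$ and $K=\log(1/p)$. Each of the following three assertions fails with probability $o(1)$. By the first part of (5), applied to the $\lceil1/\varepsilon\rceil$ generations after $\tau$, we have $P_0'(h)\ge\mathrm{const}\cdot\varepsilon p^{1/4}/K$. By Chebyshev's inequality, the second run then starts with $m_0(h)\ge P_0'(h)/2$, because $N'P_0'(h)/K\to\infty$. By the second part of (5), that run has $\min_tw_t=O(p^{1/12}K^2)$.

Since $T'/N'\to0$, Lemma 2 shows that the second run adds only $o(1)$ to the failure probability. Letting $\kappa$ and $\kappa'$ tend to zero proves the upper bound.

For the lower bound, identify $(X,\mu)$ with a circle and let $S$ be a uniformly placed arc of measure $p$. Let $F^0$ and $F^1$ be concentrated on $\{c,1\}$, with means $a_0-\varepsilon/2$ and $b=a_0+\varepsilon/2$. Their divergence is $(1+o(1))\varepsilon^2/(2d_0^2)$. Thus $\mathcal K\to y$ in Lemma 6, which gives the assertion. ∎

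We close with the limits of these results. Optimality of the constant is proved for stratified modeling. For independent modeling, the exponent we guarantee contains $\sigma^2+f^2$ in place of $\sigma^2$, the extra term being the variance introduced by the modeling itself. The least favorable problems in Theorems 2, 3 and 6 are measurable and need not be smooth, so on classes of smooth functions we claim only the rates in Corollaries 2 and 3.
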